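\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ARROWS}{\textsc{Arrows}}
\newcommand{\FLARE}{\textsc{Flare}}

\title{Forecasting Total-Variation-bounded Sequences\\ at the Exact Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-step-ahead forecasting of a length-$n$ trend with total variation $C_n$, observed in noise of level $\sigma$. Existing efficient algorithms attain the rate $n^{1/3}C_n^{2/3}\sigma^{4/3}$ only up to logarithmic factors. We remove these factors with an $O(n\log n)$-time algorithm that takes no parameters. For \emph{every} real sequence $y$ and every comparator $\theta$ with successive differences $D\theta$, its dynamic regret is at most a universal constant times
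\[
\|y-\theta\|_4^{4/3}\|D\theta\|_1^{2/3}+\theta_1^2+\|D\theta\|_2^2+\|y-\theta\|_\infty^2\log(en).
\]
This gives the log-free rate with high probability under subgaussian martingale noise of unknown level. It also gives the minimax regret, up to a constant, for adversarial bounded data. The algorithm averages the endpoint of the fused lasso over a smooth perturbation of the last observation. A second algorithm, which is given $n$ and $\sigma$, matches every term of the minimax lower bound up to a constant when the noise is independent and has only a finite variance.
\end{abstract}

\section{Introduction}

Functions of bounded total variation (TV) are a standard test case for locally adaptive nonparametric regression. They may be flat in some places and jump in others, so no single bandwidth suits them. In the batch problem, TV-penalized least squares attains the optimal cumulative squared error $n^{1/3}$ with no logarithmic factor \citep{mammen}.

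\citet{bw19} studied the forecasting version, in which each value must be predicted from earlier observations alone. Their algorithm \ARROWS{} attains the batch rate up to a polylogarithmic factor, provided that the noise is independent and subgaussian and that its level is known. Later work has reached adversarial data and general curved losses, but the logarithmic factors have remained. This leaves the following question:
\begin{itemize}
\item Can an efficient forecaster attain the minimax rate up to a \emph{constant} factor, and what must it know or assume to do so?
\end{itemize}
We show that it can. For the leading term, it needs to know nothing about the horizon, the variation or the noise level.

\subsection{Problem Setup}

\begin{center}
\fbox{\begin{minipage}{13cm}
For $t=1,\dots,n$:
\begin{enumerate}\setlength\itemsep{0em}
\item The forecaster announces $x_t\in\R$, a function of $y_1,\dots,y_{t-1}$.
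\item The observation $y_t\in\R$ is revealed.
\end{enumerate}
\end{minipage}}
\end{center}
For $\theta\in\R^n$ we consider the \emph{dynamic regret} and the \emph{cumulative error},
\[
\Reg_n(\theta)=\sum_{t=1}^n(x_t-y_t)^2-\sum_{t=1}^n(\theta_t-y_t)^2
\qquad\text{and}\qquad
\sum_{t=1}^n(x_t-\theta_t)^2 .
\]
In the stochastic model, $\theta$ is a fixed trend and $y_t=\theta_t+Z_t$, where $Z_t$ has mean zero given the past. The two criteria then have the same expectation.

We write $\Delta_t=\theta_t-\theta_{t-1}$, $D\theta=(\Delta_2,\dots,\Delta_n)$, $d_t=y_t-y_{t-1}$ and $z=y-\theta$. The projection of $v$ onto $[-r,r]$ is denoted by $[v]_r$. The letter $c$ stands for a universal constant that may change between occurrences, and $A\lesssim B$ means $A\le cB$. This notation never hides a logarithm.

\subsection{Assumptions}

Our main theorem makes no assumption on $y$ or $\theta$. The stochastic results use one of two noise conditions.
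\begin{itemize}
\item (A1) For all $t$ and all $u\in\R$, $\E[e^{uZ_t}\mid Z_1,\dots,Z_{t-1}]\le e^{u^2\sigma^2/2}$.
\item (A2) The $Z_t$ are independent, with mean zero and variance at most $\sigma^2$.
\end{itemize}
Each is weaker than the independent subgaussian model of \citet{bw19}. The first permits dependence, and the second permits heavy tails.

\subsection{Our Results}
\begin{itemize}
\item We show that \ARROWS{} loses a factor of at least $\log^{2/3}n$ on a linear trend, so a sharper analysis of it cannot close the gap (Proposition~\ref{prop:arrows}).
\item We introduce \FLARE{} (\textbf{F}used \textbf{L}asso \textbf{A}veraged over a \textbf{R}andom \textbf{E}ndpoint), a deterministic policy with no inputs and $O(n\log n)$ run time. Its regret bound holds for all real sequences and has no logarithm in the leading term (Theorem~\ref{thm:main}).
\item Under (A1), this strengthens the main theorem of \citet{bw19} while dropping independence and the knowledge of $n$, $\sigma$ and the confidence level (Corollary~\ref{cor:subg}). It also removes the logarithmic gap for bounded adversarial data and for strongly convex losses on an interval (Corollaries~\ref{cor:bounded} and~\ref{cor:sc}).
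\item Under (A2), we show that the minimax cumulative error over $\{\|D\theta\|_1\le C_n,\ |\theta_1|\le U\}$, with $U\ge\sigma$, is within universal constants of
\[
n^{1/3}C_n^{2/3}\sigma^{4/3}+U^2+C_n^2+\sigma^2\log(en),
\]
and we attain it without knowing $C_n$ or $U$ (Theorem~\ref{thm:heavy} and Proposition~\ref{prop:lower}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Forecasting and dynamic regret.}
The closest work is \citet{bw19}. \citet{bzw21} obtain the same rate, again up to logarithms, by a reduction to strongly adaptive online learning. \citet{bw21,bw22} extend it to bounded adversarial data and to curved losses. Simpler analyses and better dependence on the dimension are given by \citet{zzs25}, \citet{wang26a}, \citet{wang26b} and \citet{li26}. All these bounds are optimal up to logarithmic factors; see Table~\ref{tab:compare}. The papers on curved losses also treat vector-valued decisions, which we do not. Dynamic regret has been studied without boundedness by \citet{zcp23} and \citet{jc24}, and for general convex losses under heavy tails by \citet{aggarwal}.

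\begin{table}[h]
\centering
\caption{The factor that multiplies the minimax leading term in the stated upper bounds.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
& Data & Inputs & Factor\\
\midrule
\citet{bw19} & independent subgaussian noise & $n,\sigma,\delta$ & at least $\log^2 n$\\
\citet{bw21} & arbitrary, bounded & range & polylogarithmic\\
\citet{zzs25} & arbitrary, bounded & $n$, range & $\log n$\\
\citet{wang26a} & arbitrary, bounded & $n$, range & $\log^{4/3}n$\\
\midrule
Theorem~\ref{thm:main} & arbitrary, unbounded & none & constant\\
Theorem~\ref{thm:heavy} & independent finite-variance noise & $n,\sigma$ & constant\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Online nonparametric regression.}
For a fixed bounded class, minimax rates can be derived from entropy estimates without an efficient algorithm \citep{yb99,rs14}. Efficient methods with logarithmic losses are known for isotonic sequences \citep{kkm16}, and \citet{lgw25} give adaptive methods for Besov classes of continuous functions. We are not aware of an earlier efficient forecaster with a log-free bound for the TV class.

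\smallskip
\noindent\textbf{Techniques that we borrow.}
Our base forecaster is an averaged form of follow-the-perturbed-leader \citep{kv05}, analyzed through a smoothed potential in the spirit of \citet{alst14}. The leader is computed by the dynamic program of \citet{johnson}. Our aggregation layer adapts the data-driven clipping of \citet{gerch}, the self-tuned learning rate of \citet{adahedge} and the scale-triggered restarts of \citet{mkv19}. The finite-variance policy combines window selection in the style of \citet{lepski}, the median trick \citep{ny83}, and the forecaster of \citet{vovk} and \citet{aw01}, used with a hint as in \citet{jc24}. The main new ingredient is Lemma~\ref{lem:step}, which shows that a single scalar perturbation stabilizes the fused lasso at a cost of fourth order in the prediction error.

\section{Main results}

\subsection{Limitations of \ARROWS{}}

\ARROWS{} divides time into bins. In the first round of a bin it predicts the previous observation, with $y_0=0$. Afterwards it predicts the running mean of the bin. It can close a bin only if some Haar coefficient of the centered, zero-padded data in the bin exceeds $\sigma\sqrt{\beta\log n}$ in magnitude, where $\beta>24$.

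\begin{proposition}\label{prop:arrows}
Let $n\ge2$, $C_n\ge\sigma\sqrt{\log(n)/n}$ and $\theta_t=C_nt/n$. With $Z_t\equiv0$, which is $\sigma$-subgaussian, the cumulative error of \ARROWS{} is at least $\frac1{48}n^{1/3}C_n^{2/3}\sigma^{4/3}\log^{2/3}n$.
\end{proposition}
\begin{proof}
Put $\gamma=C_n/n$ and $L=(\sigma^2\gamma^{-2}\log n)^{1/3}\le n$. The centered sum of squares of $k$ consecutive observations is at most $\gamma^2k^3$. Since the Haar transform is orthogonal, every closed bin is longer than $L$. There are therefore at most $2n/L$ bins, with lengths $k_1,k_2,\dots$ summing to $n$. In the $j$th round of a bin the prediction is off by at least $\gamma j/2$. By convexity, the cumulative error is at least $\gamma^2\sum_ik_i^3/12\ge\gamma^2nL^2/48$.
\end{proof}

\subsection{Policy}

We first define a base forecaster for each penalty $\lambda>0$. Let
\begin{equation}\label{eq:rec}
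f_1(a)=a-y_1,\qquad f_{t+1}(a)=[f_t(a)]_\lambda+a-y_{t+1}.
\end{equation}
Each $f_t$ is continuous and piecewise linear with slopes in $[1,t]$, so it is invertible. Let $\xi$ have density $\phi(\xi)=\frac{315}{256}(1-\xi^2)^4$ on $[-1,1]$, with distribution function $\Phi$. The base forecast is
\begin{equation}\label{eq:base}
x^\lambda_{t+1}=\E_\xi\, f_t^{-1}(\lambda\xi).
\end{equation}
The number $f_t^{-1}(\lambda\xi)$ is the last coordinate of the fused lasso fit, with penalty $\lambda$, to the data $(y_1,\dots,y_{t-1},y_t+\lambda\xi)$. The expectation is computed exactly, so no randomness is used.

\FLARE{} combines these forecasts by exponential weights. It maintains a horizon guess $N$, a scale $s$, a grid of penalties $\Lambda$ and a clipping radius $R$.

\begin{center}
\fbox{\begin{minipage}{14cm}
\FLARE{}: no inputs
\begin{enumerate}\setlength\itemsep{0em}
\item Predict $x_1=0$ and observe $y_1$. Set $N=2$ and $s=0$.
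\item For $t=2,3,\dots$:
\begin{enumerate}
\item If $t>N$, set $N\leftarrow N^2$ and $s\leftarrow0$.
\item If $s=0$, predict $x_t=y_{t-1}$. Otherwise let $v_\lambda=[x_t^\lambda-y_{t-1}]_R$ and predict
\[
x_t=y_{t-1}+\frac{\sum_{\lambda\in\Lambda}v_\lambda\exp(-L_\lambda/(8R^2))}{\sum_{\lambda\in\Lambda}\exp(-L_\lambda/(8R^2))}.
\]
\item Observe $y_t$. If $s>0$: pass $y_t$ to the base forecasters, add $(v_\lambda-[d_t]_R)^2$ to each $L_\lambda$, and then, if $|d_t|>R$, add $d_t^2/\kappa$ to $R^2$.
\item Restart rule: if $|d_t|>Ns$, set
\[
s=|d_t|,\quad \Lambda=\{2^js: j\in\mathbb Z,\ N^{-1}\le2^j\le N^2\},\quad \kappa=\log|\Lambda|,\quad R^2=s^2/\kappa .
\]
For each $\lambda\in\Lambda$, set $L_\lambda=0$ and start a new base forecaster whose first observation is $y_t$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\end{center}
The restarts serve only to find the scale of the data. Changes in the trend are tracked by the base forecasters, which perform no tests.

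\subsection{Dynamic Regret of \FLARE{}}

\begin{theorem}\label{thm:main}
For every $n\ge1$ and all $y,\theta\in\R^n$, \FLARE{} satisfies
\[
\Reg_n(\theta)\lesssim\|y-\theta\|_4^{4/3}\|D\theta\|_1^{2/3}+\theta_1^2+\|D\theta\|_2^2+\|y-\theta\|_\infty^2\log(en).
\]
\end{theorem}
\begin{proof}[Proof Sketch]
The potential is the expected optimal value of the perturbed fused lasso. We feed in each new observation gradually. The potential then grows at a rate given by the squared error of the mean endpoint plus a variance term. An integration by parts in $\xi$ shows that the mean can move quickly only when this variance is large, so the variance pays for the movement. A prediction error $\eps$ at time $t$ leaves a remainder of order $\eps^2/t+\eps^4/\lambda^2$. A maximal inequality turns this into a regret with leading terms $\lambda\|D\theta\|_1+\|z\|_4^4/\lambda^2$. Aggregation over $\lambda$ costs only the additive terms. The full proof is in Appendices~\ref{app:lemmas} and~\ref{app:main}.
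\end{proof}

The corollaries of Theorem~\ref{thm:main} are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:subg}
Assume (A1). For every $n$, every $\theta\in\R^n$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, \FLARE{} satisfies
\[
\sum_{t=1}^n(x_t-\theta_t)^2\lesssim n^{1/3}\|D\theta\|_1^{2/3}\sigma^{4/3}+\theta_1^2+\|D\theta\|_2^2+\sigma^2\log(en)\log(en/\delta).
\]
\end{corollary}

\begin{remark}[Comparison with \ARROWS{}]
The last three terms also appear in the explicit bound behind Theorem~1 of \citet{bw19}. In the first term, the logarithms of both $n$ and $1/\delta$ are gone. For fixed $\delta$, the first term dominates the last as soon as $\|D\theta\|_1\ge\sigma n^{-1/2}\log^3(en)$.
\end{remark}

\begin{corollary}\label{cor:bounded}
If $|y_t|\le B$ for all $t$, then \FLARE{}, without knowing $B$, satisfies
\[
\Reg_n(\theta)\lesssim n^{1/3}\|D\theta\|_1^{2/3}B^{4/3}+B^2\log(en)\qquad\text{for all }\theta\in\R^n .
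\]
\end{corollary}

\subsection{Noise with finite variance}

Under (A2) the norms $\|z\|_4$ and $\|z\|_\infty$ can be too large for Theorem~\ref{thm:main} to give the right rate. We use a second policy, which is given $n\ge2$ and $\sigma>0$.

\emph{Base estimates.} Fix $\lambda>0$. Put $g^\lambda_t=0$ for $t\le0$ and $g^\lambda_t=y_t$ for $1\le t\le4$. For $t\ge5$, let $k_t$ be the largest power of two with $5k_t\le t$, and form the interleaved means
\[
\bar y_{i,\ell}=\frac1\ell\sum_{j=0}^{\ell-1}y_{t-i-5j},\qquad i=0,\dots,4,\quad \ell=1,2,4,\dots,k_t .
\]
For each $i$, start from $\bar y_{i,k_t}$ and project successively onto the intervals $[\bar y_{i,\ell}-\lambda/\ell,\ \bar y_{i,\ell}+\lambda/\ell]$ for $\ell=k_t,k_t/2,\dots,1$. Let $g_t^\lambda$ be the median of the five results.

\emph{Aggregation.} Let $J=\lceil\log_2n\rceil$. For $0\le j\le J$ put $\lambda_j=2^{-j}\sigma\sqrt n$ and $p_t^j=g_{t-2}^{\lambda_j}$. Define $v_t\in\R^J$ by $v_{t,j}=(p_t^j-p_t^{j-1})/(2^j\sigma)$. Let $w_t\in\R^J$ minimize
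\begin{equation}\label{eq:ridge}
\|w\|_2^2+\sum_{i\le t}(p_i^0+w^\top v_i-y_i)^2 .
\end{equation}
With $A_t=I+\sum_{i\le t}v_iv_i^\top$, $h_t=v_t^\top A_t^{-1}v_t$ and $y_0=0$, predict
\begin{equation}\label{eq:robust}
x_t=(1-h_t)(p_t^0+w_{t-1}^\top v_t)+h_ty_{t-1}.
\end{equation}

\begin{theorem}\label{thm:heavy}
Assume (A2). For every $\theta\in\R^n$, the policy \eqref{eq:robust} satisfies
\[
\E\sum_{t=1}^n(x_t-\theta_t)^2\lesssim n^{1/3}\|D\theta\|_1^{2/3}\sigma^{4/3}+\theta_1^2+\|D\theta\|_2^2+\sigma^2\log(en).
\]
\end{theorem}
The proof is in Appendix~\ref{app:heavy}.

\subsection{A lower bound on the minimax regret}

Lower bounds of the following form are due to \citet{bw19,bw21}. Appendix~\ref{app:lower} gives a short proof of the version we need, which allows bounded noise and every $C_n$.

\begin{proposition}\label{prop:lower}
Let $n\ge2$ and $C_n\ge0$, and consider any forecaster.
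\begin{enumerate}
\item[(a)] Let $U\ge\sigma$, and let the noise be i.i.d.\ with law $\mathcal N(0,\sigma^2)$ or with the law of $\sigma\xi$. There is a $\theta$ with $\|D\theta\|_1\le C_n$ and $|\theta_1|\le U$ such that
\[
\E\sum_{t=1}^n(x_t-\theta_t)^2\gtrsim n^{1/3}C_n^{2/3}\sigma^{4/3}+U^2+C_n^2+\sigma^2\log(en).
\]
\item[(b)] Let $C_n\le nB$. There are $y\in[-B,B]^n$ and $\theta$ with $\|D\theta\|_1\le C_n$ such that
\[
\Reg_n(\theta)\gtrsim n^{1/3}C_n^{2/3}B^{4/3}+B^2\log(en).
\]
\end{enumerate}
\end{proposition}

Since $\|D\theta\|_2\le\|D\theta\|_1$, Theorem~\ref{thm:heavy} matches (a) up to a universal constant. In particular, finite-variance noise is no harder than Gaussian noise, up to a constant. Corollary~\ref{cor:bounded} matches (b) in the same sense.

\subsection{Adaptivity to smoother classes and other losses}

On the discrete Sobolev class $\|D\theta\|_2\le C_n'$ we have $\|D\theta\|_1\le\sqrt nC_n'$. The leading term in Corollary~\ref{cor:subg} and Theorem~\ref{thm:heavy} is then at most $n^{2/3}(C_n')^{2/3}\sigma^{4/3}$. On the H\"older class $\|D\theta\|_\infty\le L_n$ it is at most $nL_n^{2/3}\sigma^{4/3}$. These are the minimax rates listed by \citet{bw19}, now attained without logarithmic factors.

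\begin{corollary}\label{cor:sc}
Let $\ell_1,\ell_2,\dots$ be differentiable $H$-strongly convex losses on $[-B,B]$ with $|\ell_t'|\le G$. Given $H$ and $B$, \FLARE{} yields online decisions $\hat x_t\in[-B,B]$ such that, for all $\theta\in[-B,B]^n$,
\[
\sum_{t=1}^n\big(\ell_t(\hat x_t)-\ell_t(\theta_t)\big)\lesssim\Big(\frac{G^4n\|D\theta\|_1^2}{H}\Big)^{1/3}+\frac{G^2}{H}\log(en).
\]
\end{corollary}
In dimension one, this is Theorem~3 of \citet{wang26a} without its factor $\log^{4/3}n$.

\subsection{Fast computation}

\begin{proposition}\label{prop:time}
Count each real arithmetic operation, comparison and elementary function evaluation as one step. Over $n$ rounds, the base forecaster \eqref{eq:base} takes $O(n)$ steps, \FLARE{} takes $O(n\log n)$ steps, and the policy \eqref{eq:robust} takes $O(n\log^2n)$ steps.
\end{proposition}
Because $\phi$ is a polynomial, \eqref{eq:base} can be read off from a fixed number of running integrals. Appendix~\ref{app:time} gives the details.

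\section{Concluding Discussion}

The rate $n^{1/3}C_n^{2/3}\sigma^{4/3}$ can be attained online, efficiently and with no logarithmic factor. This remains true when all parameters are unknown, when the data are adversarial, or when the noise has only two moments.

Some questions remain. The additive term in Corollary~\ref{cor:subg} has one more logarithm than the lower bound, which matters for nearly constant trends. Theorem~\ref{thm:heavy} has no such loss, but it holds in expectation and uses $n$ and $\sigma$. We have not optimized the constants or evaluated the policies empirically. It would also be interesting to extend the perturbation argument to higher-order total variation and to vector-valued sequences.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2014)]{alst14} J.~Abernethy, C.~Lee, A.~Sinha and A.~Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
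\bibitem[Aggarwal(2026)]{aggarwal} V.~Aggarwal. Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073, 2026.
\bibitem[Azoury and Warmuth(2001)]{aw01} K.~Azoury and M.~Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.
\bibitem[Baby and Wang(2019)]{bw19} D.~Baby and Y.-X.~Wang. Online forecasting of total-variation-bounded sequences. \emph{NeurIPS}, 2019. arXiv:1906.03364.
\bibitem[Baby and Wang(2021)]{bw21} D.~Baby and Y.-X.~Wang. Optimal dynamic regret in exp-concave online learning. \emph{COLT}, 2021.
\bibitem[Baby and Wang(2022)]{bw22} D.~Baby and Y.-X.~Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. \emph{AISTATS}, 2022.
\bibitem[Baby et~al.(2021)]{bzw21} D.~Baby, X.~Zhao and Y.-X.~Wang. An optimal reduction of TV-denoising to adaptive online learning. \emph{AISTATS}, 2021.
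\bibitem[de~Rooij et~al.(2014)]{adahedge} S.~de~Rooij, T.~van Erven, P.~Gr\"unwald and W.~Koolen. Follow the leader if you can, hedge if you must. \emph{JMLR}, 15, 2014.
\bibitem[Gerchinovitz(2013)]{gerch} S.~Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. \emph{JMLR}, 14, 2013.
\bibitem[Gill and Levit(1995)]{gl95} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem[Hardy and Littlewood(1930)]{hl30} G.~H.~Hardy and J.~E.~Littlewood. A maximal theorem with function-theoretic applications. \emph{Acta Mathematica}, 54, 1930.
\bibitem[Jacobsen and Cutkosky(2024)]{jc24} A.~Jacobsen and A.~Cutkosky. Online linear regression in dynamic environments via discounting. \emph{ICML}, 2024.
\bibitem[Johnson(2013)]{johnson} N.~Johnson. A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. \emph{J. Comput. Graph. Statist.}, 22, 2013.
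\bibitem[Kalai and Vempala(2005)]{kv05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}, 71, 2005.
\bibitem[Kot{\l}owski et~al.(2016)]{kkm16} W.~Kot{\l}owski, W.~Koolen and A.~Malek. Online isotonic regression. \emph{COLT}, 2016.
\bibitem[Lepski(1990)]{lepski} O.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1990.
\bibitem[Li et~al.(2026)]{li26} Y.~Li, W.~Wu, H.~Zhang, Q.~Wang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
\bibitem[Liautaud et~al.(2025)]{lgw25} P.~Liautaud, P.~Gaillard and O.~Wintenberger. Minimax adaptive online nonparametric regression over Besov spaces. arXiv:2505.19741, 2025.
\bibitem[Mammen and van~de Geer(1997)]{mammen} E.~Mammen and S.~van~de Geer. Locally adaptive regression splines. \emph{Ann. Statist.}, 25, 1997.
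\bibitem[Mhammedi et~al.(2019)]{mkv19} Z.~Mhammedi, W.~Koolen and T.~van Erven. Lipschitz adaptivity with multiple learning rates in online learning. \emph{COLT}, 2019.
\bibitem[Nemirovsky and Yudin(1983)]{ny83} A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Rakhlin and Sridharan(2014)]{rs14} A.~Rakhlin and K.~Sridharan. Online nonparametric regression. \emph{COLT}, 2014.
\bibitem[Vovk(2001)]{vovk} V.~Vovk. Competitive on-line statistics. \emph{Int. Statist. Rev.}, 69, 2001.
\bibitem[Wang et~al.(2026a)]{wang26a} Y.~Wang, W.~Yang, S.~Yang, W.~Jiang, Y.~Wan and L.~Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
\bibitem[Wang et~al.(2026b)]{wang26b} Y.-H.~Wang, P.~Zhao and Z.-H.~Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
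\bibitem[Yang and Barron(1999)]{yb99} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.
\bibitem[Zhang et~al.(2023)]{zcp23} Z.~Zhang, A.~Cutkosky and I.~Paschalidis. Unconstrained dynamic regret via sparse coding. \emph{NeurIPS}, 2023.
\bibitem[Zhang et~al.(2025)]{zzs25} Y.-J.~Zhang, P.~Zhao and M.~Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. \emph{ICML}, 2025.
\end{thebibliography}

\appendix

\section{Proof of useful lemmas}\label{app:lemmas}

Throughout this section, $\lambda>0$ and $y,\theta\in\R^n$ are fixed, and $\E$ is the expectation over $\xi$. Put $\omega(v)=\min\{v^2,v^4/\lambda^2\}$.

The score $\rho=-\phi'(\xi)/\phi(\xi)=8\xi/(1-\xi^2)$ satisfies
\begin{equation}\label{eq:score}
\E\rho=\E[\rho\xi^2]=0,\qquad \E[\rho\xi]=1,\qquad \E\rho^4=\tfrac{315}{256}\cdot8^4\cdot\tfrac25=2016<7^4 .
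\end{equation}
Define the value functions
\[
F_t(a)=\min_{\vartheta\in\R^t:\ \vartheta_t=a}\Big\{\frac12\sum_{i\le t}(y_i-\vartheta_i)^2+\lambda\|D\vartheta\|_1\Big\},
\qquad
G_t(a)=\min_{a'}\{F_t(a')+\lambda|a-a'|\}.
\]
Then $F_{t+1}(a)=G_t(a)+\frac12(a-y_{t+1})^2$, and $F_t'=f_t$ by induction. Indeed, if $F_t'=f_t$, then $G_t$ equals $F_t$ on the interval $I_t=\{a:|f_t(a)|\le\lambda\}$ and continues with slopes $\pm\lambda$ outside it. Thus $G_t'=[f_t]_\lambda$, which gives \eqref{eq:rec}. The interval $I_t$ has length at most $2\lambda$ and contains $x^\lambda_{t+1}$.

Our potential is
\[
\Psi_t=\E\min_a\{F_t(a)-\lambda\xi a\}+\frac{\lambda^2\E\xi^2}{2t}.
\]
Direct calculation gives $\Psi_1=0$. If $a^*$ minimizes $F_n$, then $F_n(a^*+v)\le F_n(a^*)+nv^2/2$, since $f_n$ has slopes at most $n$. Taking $v=\lambda\xi/n$ and using $\E\xi=0$, we get
\begin{equation}\label{eq:end}
\Psi_n\le F_n(a^*)\le\tfrac12\|z\|_2^2+\lambda\|D\theta\|_1 .
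\end{equation}

\begin{lemma}\label{lem:step}
Let $1\le t<n$ and $\eps=y_{t+1}-x_{t+1}^\lambda$. Then
\[
\tfrac12\eps^2\le\Psi_{t+1}-\Psi_t+c\big(\eps^2/t+\omega(\eps)\big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: interpolation.} In this proof write $y=y_{t+1}$. For $\tau\in[0,1]$ put $T=t+\tau$ and
\[
H_\tau(a)=G_t(a)+\tfrac\tau2(a-y)^2,\qquad h_\tau(a)=H_\tau'(a)=[f_t(a)]_\lambda+\tau(a-y).
\]
Let $\cK$ be the convex hull of $I_t\cup\{y\}$. We have $h_\tau\le-\lambda$ at the left end of $\cK$ and $h_\tau\ge\lambda$ at the right end. Hence, for $|\xi|<1$, the function $H_\tau(a)-\lambda\xi a$ has a unique minimizer $q=q_\tau(\xi)$, which lies in $\cK$ and solves $h_\tau(q)=\lambda\xi$. Put $m(\tau)=\E q$ and $r(\tau)=y-m(\tau)$. Then $m(0)=x^\lambda_{t+1}$ and $r(0)=\eps$. Define $u=u_\tau(\xi)$ and $w=w(\tau)\ge0$ by
\begin{equation}\label{eq:decomp}
q-y=\frac{\lambda\xi}{T}+u-r,\qquad w^2=\E u^2 .
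\end{equation}
Then $\E u=0$. The slopes of $h_\tau$ are at most $T$, so $u$ is nondecreasing in $\xi$, and therefore $\E[\xi u]\ge0$.

\emph{Step 2: growth of the potential.} The function
\[
\tau\mapsto\E\min_a\{H_\tau(a)-\lambda\xi a\}+\frac{\lambda^2\E\xi^2}{2T}
\]
equals $\Psi_t$ at $0$ and $\Psi_{t+1}$ at $1$. The minimum can be taken over the compact set $\cK$, the minimizer is unique, and the objective is affine in $\tau$. By the envelope theorem and \eqref{eq:decomp}, the derivative is
\[
\tfrac12\E(q-y)^2-\frac{\lambda^2\E\xi^2}{2T^2}=\tfrac12r^2+\tfrac12w^2+\frac\lambda T\E[\xi u].
\]
Consequently
\begin{equation}\label{eq:growth}
\Psi_{t+1}-\Psi_t\ge\frac12\int_0^1(r^2+w^2)\,d\tau\ge0 .
\end{equation}
If $|\eps|>\lambda$, then $\omega(\eps)=\eps^2$ and the lemma follows. Assume from now on that $|\eps|\le\lambda$. Then $\cK$ has length at most $3\lambda$. The increments of $u$ in $\xi$ are nonnegative and at most those of $q$, and $\E u=0$. Hence $|u|\le3\lambda$.

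\emph{Step 3: speed of the mean.} The distribution function of $q$ is $a\mapsto\Phi(h_\tau(a)/\lambda)$, so
\begin{equation}\label{eq:mean}
m(\tau)=\max\cK-\int_{\cK}\Phi(h_\tau(a)/\lambda)\,da .
\end{equation}
In particular $m$ is continuously differentiable. We differentiate, integrate by parts in $a$, and substitute $\xi=h_\tau(a)/\lambda$. The boundary terms vanish because $\phi=0$ outside $(-1,1)$. This gives
\[
m'(\tau)=-\frac1\lambda\int_{\cK}\phi(h_\tau(a)/\lambda)(a-y)\,da=-\frac1{2\lambda}\E[\rho\,(q-y)^2].
\]
Expanding the square by \eqref{eq:decomp} and using \eqref{eq:score},
\[
m'=\frac rT-\frac1T\E[\rho\xi u]+\frac r\lambda\E[\rho u]-\frac1{2\lambda}\E[\rho u^2].
\]
By Cauchy--Schwarz, $|\E[\rho\xi u]|$ and $|\E[\rho u]|$ are at most $7w$. By H\"older's inequality with exponents $4$ and $4/3$,
\[
|\E[\rho u^2]|\le\sqrt{3\lambda}\;\E\big[|\rho|\,|u|^{3/2}\big]\le7\sqrt{3\lambda}\,w^{3/2}.
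\]
Since $r'=-m'$, we obtain
\begin{equation}\label{eq:speed}
|rr'|\le\frac{r^2}{t}+\frac{7|r|w}{t}+\frac{7r^2w}{\lambda}+\frac{7|r|w^{3/2}}{\sqrt\lambda}
\le\frac{w^2}2+c\Big(\frac{r^2}t+\frac{r^4}{\lambda^2}\Big).
\end{equation}
The last step applies Young's inequality to each of the three terms containing $w$, allotting $w^2/6$ to each. The exponents are $(2,2)$, $(2,2)$ and $(4,4/3)$.

\emph{Step 4: conclusion.} The function $\chi(\tau)=\frac12\min\{r(\tau)^2,\eps^2\}$ is Lipschitz, and its derivative vanishes almost everywhere on $\{|r|\ge|\eps|\}$. By \eqref{eq:speed}, $|\chi'|\le w^2/2+c(\eps^2/t+\eps^4/\lambda^2)$ almost everywhere. Therefore
\[
\tfrac12\eps^2=\chi(0)\le\int_0^1\chi\,d\tau+\int_0^1|\chi'|\,d\tau
\le\frac12\int_0^1(r^2+w^2)\,d\tau+c\Big(\frac{\eps^2}t+\frac{\eps^4}{\lambda^2}\Big).
\]
Now apply \eqref{eq:growth}, and note that $\omega(\eps)=\eps^4/\lambda^2$.
\end{proof}

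Next we bound the errors in Lemma~\ref{lem:step} in terms of the comparator. For $1\le\ell\le t$, let $V_t(\ell)=\sum_{i=t-\ell+2}^t|\Delta_i|$ be the variation of $\theta$ over the $\ell$ points ending at $t$, so that $V_t(1)=0$. Define
\[
b_t=\min\Big\{V_t(t),\ \min_{1\le\ell\le t}\big(V_t(\ell)+\lambda/\ell\big)\Big\},
\qquad
M_t=\max_{1\le\ell\le t}\frac1\ell\sum_{i=t-\ell+1}^t|z_i| .
\]

\begin{lemma}\label{lem:bias}
$\sum_{t=1}^nb_t^2\le16\lambda\|D\theta\|_1$.
\end{lemma}
\begin{proof}
For $v\ge0$ and $k\ge0$ let $\psi_k(v)=\lambda v/(\lambda+kv)$. These maps are increasing and $1$-Lipschitz, and $\psi_1\circ\psi_k=\psi_{k+1}$. Put $\beta_1=0$ and $\beta_t=\psi_1(\beta_{t-1}+|\Delta_t|)$. Since $\psi_1(v)^2\le\lambda(v-\psi_1(v))$, we have $\beta_t^2\le\lambda(\beta_{t-1}-\beta_t+|\Delta_t|)$. Summing gives $\sum_t\beta_t^2\le\lambda\|D\theta\|_1$. It remains to show that $b_t\le4\beta_t$.

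We claim that $\beta_t\ge\psi_{\ell-1}(V_t(\ell))$ for $1\le\ell\le t$. This is trivial for $\ell=1$. For $\ell\ge2$, induction and the Lipschitz property give
\[
\beta_t\ge\psi_1\big(\psi_{\ell-2}(V_{t-1}(\ell-1))+|\Delta_t|\big)\ge\psi_1\big(\psi_{\ell-2}(V_t(\ell))\big)=\psi_{\ell-1}(V_t(\ell)).
\]
Now take the largest $\ell\le t$ with $V_t(\ell)\le2\beta_t$. If $\ell=t$, then $b_t\le2\beta_t$. Otherwise $V_t(\ell+1)>2\beta_t$, while the claim gives $2\beta_t\ge\min\{V_t(\ell+1),\lambda/\ell\}$. So $\lambda/\ell\le2\beta_t$, and $b_t\le4\beta_t$.
\end{proof}

\begin{lemma}\label{lem:point}
For every $t$, $|x^\lambda_{t+1}-\theta_t|\le M_t+2b_t$.
\end{lemma}
\begin{proof}
Fix $\ell\le t$ and $a\in\R$, and let $S_k=\sum_{i=t-k+1}^t(a-y_i)$. Unroll \eqref{eq:rec}, using $[v]_\lambda\ge\min\{v,\lambda\}$ for the first $\ell-1$ steps and then $[v]_\lambda\ge-\lambda$ if $\ell<t$. This yields
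\[
f_t(a)\ge\min\Big\{\min_{1\le k<\ell}(\lambda+S_k),\ \ S_\ell-\lambda\mathbf 1\{\ell<t\}\Big\}.
\]
If $a=\theta_t+V_t(\ell)+M_t+\gamma$ with $\gamma\in\R$, then $S_k\ge k\gamma$ for all $k\le\ell$.

Choosing $\gamma=2\lambda/\ell$ gives $f_t(a)\ge\lambda$. Hence $x^\lambda_{t+1}\le\theta_t+M_t+V_t(\ell)+2\lambda/\ell$.

Choosing $\ell=t$ and $\gamma=\lambda\xi/t$ gives $f_t(a)\ge\lambda\xi$, because $1+k\xi/t\ge\xi$ for $k\le t$. Hence $f_t^{-1}(\lambda\xi)\le\theta_t+M_t+V_t(t)+\lambda\xi/t$. Averaging over $\xi$ gives $x^\lambda_{t+1}\le\theta_t+M_t+V_t(t)$.

Together these bounds show $x^\lambda_{t+1}-\theta_t\le M_t+2b_t$. The opposite inequality follows by negating $y$ and $\theta$.
\end{proof}

\begin{lemma}\label{lem:fixed}
The base forecaster satisfies
\[
\sum_{t=2}^n\big((x_t^\lambda-y_t)^2-z_t^2\big)\lesssim\lambda\|D\theta\|_1+\frac{\|z\|_4^4}{\lambda^2}+\|D\theta\|_2^2+\|z\|_\infty^2\log(en).
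\]
\end{lemma}
\begin{proof}
Let $\eps_t=y_{t+1}-x^\lambda_{t+1}$. By Lemma~\ref{lem:step}, $\Psi_1=0$ and \eqref{eq:end}, the left side is at most
\[
z_1^2+2\lambda\|D\theta\|_1+c\sum_{t<n}\big(\eps_t^2/t+\omega(\eps_t)\big).
\]
By Lemma~\ref{lem:point}, $|\eps_t|\le\alpha_t+\gamma_t$, where $\alpha_t=|z_{t+1}|+M_t\le2\|z\|_\infty$ and $\gamma_t=|\Delta_{t+1}|+2b_t$. Thus
\[
\eps_t^2/t\le8\|z\|_\infty^2/t+2\gamma_t^2,
\qquad
\omega(\eps_t)\le\omega(2\alpha_t)+\omega(2\gamma_t)\le16\alpha_t^4/\lambda^2+4\gamma_t^2 .
\]
Lemma~\ref{lem:bias} gives $\sum_t\gamma_t^2\lesssim\|D\theta\|_2^2+\lambda\|D\theta\|_1$. The maximal inequality of \citet{hl30} states that $\sum_tM_t^p\le(\frac p{p-1})^p\sum_t|z_t|^p$ for $p>1$. With $p=4$ it gives $\sum_t\alpha_t^4\lesssim\|z\|_4^4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\zeta=\|z\|_\infty$. A \emph{stage} is the set of rounds in $\{2,\dots,n\}$ that use a given value of $N$. It has at most $N$ rounds. We cut each stage after every round in which the restart rule fires, and call the pieces \emph{bins}. The scale $s$ used for prediction is constant on a bin. A bin with $s>0$ has the form $\{o+1,\dots,o'\}$, where $o$ is a restart round of the same stage and $s=|d_o|$. Its base forecasters run on $y_o,\dots,y_{o'}$. Since $|\Lambda|=3\log_2N+1\ge4$, we have $1<\kappa\lesssim\log N$.

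\begin{lemma}\label{lem:agg}
In every round of a bin, $|x_t-y_t|\le3\max\{Ns,|d_t|\}$. If $s>0$, then for every $\lambda\in\Lambda$, with all sums taken over the bin,
\[
\sum_t(x_t-y_t)^2\le\sum_t(x_t^\lambda-y_t)^2+c\Big(s^2+\kappa\zeta^2+\sum_t\Delta_t^2\Big).
\]
\end{lemma}
\begin{proof}
The case $s=0$ is immediate, so let $s>0$. Let $R_t$ be the radius used in round $t$, and let $\bar R$ be the radius after step (c) of the last round of the bin. An increase of the radius in round $i$ requires $R_i<|d_i|$, so it produces a radius of at most $\sqrt2|d_i|$. Every round $i$ before the last has $|d_i|\le Ns$, and the initial radius is at most $s$. Hence $|x_t-y_{t-1}|\le R_t\le\sqrt2Ns$, which proves the first claim.

Let $L_{t,\lambda}$ be the value of $L_\lambda$ after step (c) of round $t$, with $L_{o,\lambda}=0$. Put $\eta_t=1/(8R_t^2)$ and
\[
P_t(\eta)=-\frac1\eta\log\Big(\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}e^{-\eta L_{t,\lambda}}\Big).
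\]
The map $v\mapsto e^{-\eta_tv^2}$ is concave on $[-2R_t,2R_t]$. Jensen's inequality therefore gives
\[
(x_t-y_{t-1}-[d_t]_{R_t})^2\le P_t(\eta_t)-P_{t-1}(\eta_t).
\]
By the power mean inequality, $P_t(\eta)$ is nonincreasing in $\eta$. The sequence $\eta_t$ is nonincreasing and $P_o\equiv0$. So the right sides sum to at most $P_{o'}(\eta_{o'})\le L_{o',\lambda}+8\kappa\bar R^2$. Clipping is $1$-Lipschitz, so $L_{o',\lambda}\le\sum_t(x_t^\lambda-y_t)^2$.

If $|d_t|\le R_t$, the left side of the last display is $(x_t-y_t)^2$. Otherwise $(x_t-y_t)^2\le4d_t^2$, and by the update rule for $R$ these rounds contribute at most $4\kappa\bar R^2$ in total. The excess loss over forecaster $\lambda$ is thus at most $12\kappa\bar R^2$.

It remains to bound $\kappa\bar R^2$. Initially $\kappa R^2=s^2$. If there are rounds with $R_t<|d_t|\le4\zeta$, then just after the last of them $\kappa R^2\le16(\kappa+1)\zeta^2$. Every other increase comes from a round with $|d_t|>4\zeta$. In such a round $|d_t|\le|\Delta_t|+2\zeta$ implies $|d_t|\le2|\Delta_t|$. Hence
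\[
\kappa\bar R^2\le s^2+16(\kappa+1)\zeta^2+4\sum_t\Delta_t^2 . \qedhere
\]
\end{proof}

Fix any $\lambda>0$ and a stage with horizon guess $N$. Let $C_\star$, $E_\star$ and $Q_\star$ be the sums over the stage of $|\Delta_t|$, $\Delta_t^2$ and $z_t^4$. Put $W=\zeta+\sqrt{E_\star}$, so that $|d_t|\le2W$ throughout the stage. Call a bin \emph{minor} if $s\le WN^{-3/2}$, and \emph{major} otherwise.

\emph{Minor bins.} We bound the regret by the loss and use the first claim of Lemma~\ref{lem:agg}. A round without a restart costs at most $9N^2s^2\le9W^2/N$, so such rounds cost at most $9W^2$ together. A restart round costs at most $9d_t^2$. The value $|d_t|$ more than doubles from one restart round of the stage to the next, so these rounds cost at most $9\cdot\frac43\cdot4W^2$ together. Minor bins therefore contribute at most $57W^2$.

\emph{Major bins.} Their scales lie in $(WN^{-3/2},2W]$ and grow by a factor of more than $N$ from one to the next. Since $N^3>2N^{3/2}$, there are at most three major bins. Consider one of them. Apply Lemma~\ref{lem:agg}, apply Lemma~\ref{lem:fixed} to $y_o,\dots,y_{o'}$, and use $s\le2W$. For each $\mu\in\Lambda$, the regret on the bin is at most a constant times
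\[
\mu C_\star+Q_\star/\mu^2+E_\star+\zeta^2\log N .
\]
We choose $\mu$ according to the position of $\lambda$.
\begin{itemize}
\item If $s/N\le\lambda\le N^2s$, take $\mu$ within a factor of two of $\lambda$.
\item If $\lambda<s/N$, take $\mu=s/N$. Then $Q_\star/\mu^2\le Q_\star/\lambda^2$ and $\mu C_\star\le(s/N)\sqrt{NE_\star}\le2W^2$.
\item If $\lambda>N^2s$, take $\mu=N^2s$. Then $\mu C_\star\le\lambda C_\star$ and $Q_\star/\mu^2\le\zeta^4/(N^3s^2)\le\zeta^4/W^2\le\zeta^2$.
\end{itemize}
In all cases, the regret on the whole stage is at most a constant times $\lambda C_\star+Q_\star/\lambda^2+E_\star+\zeta^2\log N$.

The value $\log N$ doubles from each stage to the next, and the last stage has $N\le n^2$. So the values $\log N$ sum to at most $4\log n$. The first round costs $y_1^2\le2\theta_1^2+2\zeta^2$. Altogether, for every $\lambda>0$,
\begin{equation}\label{eq:master}
\Reg_n(\theta)\lesssim\lambda\|D\theta\|_1+\frac{\|z\|_4^4}{\lambda^2}+\theta_1^2+\|D\theta\|_2^2+\|z\|_\infty^2\log(en).
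\end{equation}
Taking the infimum over $\lambda$ proves the theorem. \qed

\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:subg}]
Let $C=\|D\theta\|_1$, and suppose first that $C>0$. Put $\lambda=(n\sigma^4/C)^{1/3}$, $\tilde z_t=Z_t\mathbf 1\{|Z_t|>\lambda\}$ and $\tilde\theta=\theta+\tilde z$. Then $|y_t-\tilde\theta_t|\le|Z_t|$, so $\Reg_n(\theta)\le\Reg_n(\tilde\theta)$. Moreover
\[
\lambda\|D\tilde z\|_1\le2\|\tilde z\|_2^2,\qquad
\tilde z_1^2+\|D\tilde z\|_2^2\le5\|\tilde z\|_2^2,\qquad
\|\tilde z\|_2^2+\frac{\|y-\tilde\theta\|_4^4}{\lambda^2}=\sum_t\omega(Z_t).
\]
Inequality \eqref{eq:master} is deterministic, so we may apply it to $\tilde\theta$. This gives
\begin{equation}\label{eq:trunc}
\Reg_n(\theta)\lesssim\lambda C+\sum_t\omega(Z_t)+\theta_1^2+\|D\theta\|_2^2+\max_tZ_t^2\,\log(en).
\end{equation}
Each of the following three events has probability at least $1-\delta/3$.

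(i) By (A1), the conditional probability that $|Z_t|>v$ is at most $2e^{-v^2/(2\sigma^2)}$. A union bound gives $\max_tZ_t^2\le2\sigma^2\log(6n/\delta)$.

(ii) Let $\E_t$ denote expectation given $Z_1,\dots,Z_{t-1}$. The same tail bound and the inequality $e^v\le1+ve^v$ give
\[
\E_t\,e^{\omega(Z_t)/(4\sigma^2)}\le1+\frac{\E_t[Z_t^4e^{Z_t^2/(4\sigma^2)}]}{4\sigma^2\lambda^2}\le e^{c\sigma^2/\lambda^2}.
\]
Iterating and applying Markov's inequality, $\sum_t\omega(Z_t)\le cn\sigma^4/\lambda^2+4\sigma^2\log(3/\delta)$.

(iii) Let $a_t=x_t-\theta_t$, which is determined by the past. By (A1), $\exp\big(\sum_t(Z_ta_t/(2\sigma^2)-a_t^2/(8\sigma^2))\big)$ has mean at most one. By Markov's inequality, $2\sum_tZ_ta_t\le\frac12\sum_ta_t^2+4\sigma^2\log(3/\delta)$.

Since $\sum_ta_t^2=\Reg_n(\theta)+2\sum_tZ_ta_t$, event (iii) gives $\sum_ta_t^2\le2\Reg_n(\theta)+8\sigma^2\log(3/\delta)$. Insert \eqref{eq:trunc}, (i) and (ii), and note that $\lambda C=n\sigma^4/\lambda^2=n^{1/3}C^{2/3}\sigma^{4/3}$. If $C=0$, use Theorem~\ref{thm:main} directly with (i) and (iii).
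\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Clipping $\theta$ to $[-B,B]$ increases neither its loss nor its variation, so assume $\|\theta\|_\infty\le B$. Then $\|z\|_\infty\le2B$, $\|z\|_4^4\le16nB^4$ and
\[
\|D\theta\|_2^2\le\min\{2B\|D\theta\|_1,\,4B^2n\}\le(2B\|D\theta\|_1)^{2/3}(4B^2n)^{1/3}.
\]
Substitute these bounds into Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sc}]
We use a quadratic surrogate, as in \citet{bw22}. Play $\hat x_t=[x_t]_B$ and let $\gamma_t=\ell_t'(\hat x_t)$. Put $\tilde\gamma_t=\gamma_t$ if $\gamma_t(x_t-\hat x_t)\ge0$, and $\tilde\gamma_t=0$ otherwise. In the second case $\hat x_t$ is an endpoint of $[-B,B]$ and $\gamma_t(\hat x_t-\theta_t)\le0$. Feed $y_t=\hat x_t-\tilde\gamma_t/H$ to \FLARE{}. In both cases $|\hat x_t-y_t|\le|x_t-y_t|$, and strong convexity gives
\[
\ell_t(\hat x_t)-\ell_t(\theta_t)\le\tilde\gamma_t(\hat x_t-\theta_t)-\tfrac H2(\hat x_t-\theta_t)^2
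=\tfrac H2\big((\hat x_t-y_t)^2-(\theta_t-y_t)^2\big).
\]
The sum over $t$ is thus at most $\frac H2\Reg_n(\theta)$. Finally, $2BH\le\ell_t'(B)-\ell_t'(-B)\le2G$, so $|y_t|\le2G/H$. Apply Corollary~\ref{cor:bounded}.
\end{proof}

\section{Proof of Theorem~\ref{thm:heavy}}\label{app:heavy}

Write $C=\|D\theta\|_1$ and $\Gamma_0=\theta_1^2+\|D\theta\|_2^2+\sigma^2\log(en)$.

\begin{lemma}\label{lem:median}
Under (A2), for every $\lambda>0$, $\ \E\sum_{t=1}^n(g_{t-2}^\lambda-\theta_t)^2\lesssim\lambda C+n\sigma^4/\lambda^2+\Gamma_0$.
\end{lemma}
\begin{proof}
Fix $t\ge5$. Let $\bar Z_{i,\ell}$ be the average of the noise terms in $\bar y_{i,\ell}$, and put $\nu_i=\max_\ell(|\bar Z_{i,\ell}|-\lambda/\ell)_+$, the maximum being over $\ell=1,2,4,\dots,k_t$. The interval with indices $(i,\ell)$ is at distance at most $V_t(5\ell)+\nu_i$ from $\theta_t$. All of its points are within $V_t(5\ell)+\nu_i+2\lambda/\ell$ of $\theta_t$.

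The projection $\Pi_I$ onto an interval $I$ satisfies $|\Pi_Ia-\theta_t|\le\max\{|a-\theta_t|,\operatorname{dist}(\theta_t,I)\}$. The windows shrink as the projections proceed, and $V_t$ is nondecreasing. So the error of the $i$th result is at most
\[
\min\Big\{V_t(t)+|\bar Z_{i,k_t}|,\ \min_\ell\big(V_t(5\ell)+2\lambda/\ell\big)\Big\}+\nu_i
\le20b_t+V_t(5)+|\bar Z_{i,k_t}|+\nu_i .
\]
The last inequality is clear if $b_t=V_t(t)$. If $b_t=V_t(L)+\lambda/L$, take $\ell$ with $5\ell\le L<10\ell$ when $L\ge5$, and $\ell=1$ when $L<5$. With $\nu$ the median of $\nu_0,\dots,\nu_4$, it follows that
\begin{equation}\label{eq:median}
|g_t^\lambda-\theta_t|\le20b_t+V_t(5)+\max_i|\bar Z_{i,k_t}|+\nu .
\end{equation}
For $a>0$, Chebyshev's inequality and two geometric sums, split at $\ell=\lambda/a$, give
\[
\Prob(\nu_i>a)\le\sum_{\ell=1,2,4,\dots}\frac{\ell\sigma^2}{(\lambda+a\ell)^2}
\le\sigma^2\sum_{\ell=1,2,4,\dots}\min\Big\{\frac\ell{\lambda^2},\frac1{a^2\ell}\Big\}\le\frac{4\sigma^2}{\lambda a}.
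\]
The five subsamples are disjoint, so the $\nu_i$ are independent. The event $\nu>a$ requires three of them to exceed $a$. Hence $\Prob(\nu>a)\le10(4\sigma^2/(\lambda a))^3$, and integration gives $\E\nu^2\lesssim\sigma^4/\lambda^2$. Also $\E\max_i\bar Z_{i,k_t}^2\le5\sigma^2/k_t\le50\sigma^2/t$.

Square \eqref{eq:median}, sum over $t$, and use Lemma~\ref{lem:bias} and $\sum_tV_t(5)^2\le16\|D\theta\|_2^2$. The rounds $t\le4$ add at most $4\sigma^2$. This bounds $\E\sum_t(g_t^\lambda-\theta_t)^2$ as required. The delay by two rounds costs a further factor of two and an additive $c(\theta_1^2+\|D\theta\|_2^2)$.
\end{proof}

\emph{The aggregation inequality.} Let $\mathcal L_t$ be the minimum value of \eqref{eq:ridge}, and let $\hat y_t=p_t^0+w_{t-1}^\top v_t$. The objective at time $t-1$ equals $\mathcal L_{t-1}+(w-w_{t-1})^\top A_{t-1}(w-w_{t-1})$. Adding one square and minimizing gives
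\[
\mathcal L_t-\mathcal L_{t-1}=(1-h_t)(\hat y_t-y_t)^2,
\qquad
1-h_t=\frac1{1+v_t^\top A_{t-1}^{-1}v_t}=\frac{\det A_{t-1}}{\det A_t}.
\]
By \eqref{eq:robust} and convexity, $(x_t-y_t)^2\le\mathcal L_t-\mathcal L_{t-1}+h_td_t^2$, where $h_1=0$ because $v_1=0$. Since $h\le-\log(1-h)$, we also have $\sum_th_t\le\log\det A_n$.

Fix $0\le j\le J$. The vector $w$ whose $i$th coordinate is $2^i\sigma\mathbf 1\{i\le j\}$ satisfies $p_t^0+w^\top v_t=p_t^j$. Hence $\mathcal L_n\le\|p^j-y\|_2^2+\frac43\,4^j\sigma^2$.

The leverage $h_t\in[0,1]$ depends only on $y_1,\dots,y_{t-2}$, so it is independent of $d_t$. This is the purpose of the delay. It follows that $\E[h_td_t^2]\le\Delta_t^2+2\sigma^2\E h_t$ for $t\ge2$. Summing, taking expectations and subtracting $\sum_t\E Z_t^2$ from both sides gives
\begin{equation}\label{eq:oracle}
\E\|x-\theta\|_2^2\le\E\|p^j-\theta\|_2^2+\tfrac43\,4^j\sigma^2+\|D\theta\|_2^2+2\sigma^2\,\E\log\det A_n .
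\end{equation}

\emph{Choice of $j$.} Let $\Gamma=n^{1/3}C^{2/3}\sigma^{4/3}+\Gamma_0$, and let $k\ge1$ be the integer with $4^{k-1}<\Gamma/\sigma^2\le4^k$. Then $\sqrt n\,C/\sigma\le8^k$, so $\lambda_jC\le2^{-j}8^k\sigma^2$. By Lemma~\ref{lem:median},
\begin{equation}\label{eq:pj}
\E\|p^j-\theta\|_2^2\lesssim\lambda_jC+4^j\sigma^2+\Gamma_0\lesssim4^j\sigma^2(1+8^{k-j}).
\end{equation}
Take $j=\min\{k,J\}$ in \eqref{eq:oracle}, so that $4^j\sigma^2\le4\Gamma$. If $j=k$, then $\lambda_jC\le4\Gamma$. If $j=J$, then $\lambda_jC\le\sigma C/\sqrt n\le\sigma\|D\theta\|_2\le\Gamma_0$. In both cases the first three terms on the right of \eqref{eq:oracle} are $\lesssim\Gamma$.

\emph{The determinant.} By \eqref{eq:pj} and the triangle inequality, $\E\sum_tv_{t,j}^2\lesssim1+8^{k-j}$ for $1\le j\le J$. The inequalities of Hadamard and Jensen give
\[
\E\log\det A_n\le\sum_{j=1}^J\log\Big(1+\E\sum_tv_{t,j}^2\Big)\lesssim J+k^2\lesssim\Gamma/\sigma^2,
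\]
since $J\lesssim\log(en)$ and $k^2\le4^k$. Thus $\E\|x-\theta\|_2^2\lesssim\Gamma$. \qed

\section{Fast Computation}\label{app:time}

We prove Proposition~\ref{prop:time}. Fix $\lambda$ and let $\tilde f_t(a)=f_t(a)-ta+\sum_{i\le t}y_i$. By \eqref{eq:rec}, $\tilde f_{t+1}=\tilde f_t$ on $I_t$. We store the linear pieces of $\tilde f_t$ on $I_t$ in a double-ended queue, together with $\sum_{i\le t}y_i$ and the moments
\[
\int_{I_t}a^j\tilde f_t(a)^k\,da,\qquad j,k\ge0,\quad j+k\le9 .
\]
As in \eqref{eq:mean}, $x^\lambda_{t+1}=\max I_t-\int_{I_t}\Phi(f_t(a)/\lambda)\,da$. On $I_t$ the integrand is a polynomial of degree nine in $(a,\tilde f_t(a))$. So the forecast is obtained from the moments in $O(1)$ steps.

When $y_{t+1}$ arrives, the pieces of $\tilde f_{t+1}$ are the stored ones and two half-lines, on which $f_{t+1}(a)=\pm\lambda+a-y_{t+1}$. Since $f_{t+1}$ is increasing, we find $I_{t+1}$ by scanning inward from both ends. We delete the pieces outside $I_{t+1}$ and shorten at most two others. A half-line enters the queue only after it has been cut to a bounded piece. Each insertion, deletion or shortening changes the moments by integrals of polynomials of bounded degree, which takes $O(1)$ steps. At most two pieces are inserted per round, and each is deleted at most once. The total is $O(n)$.

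\FLARE{} runs $3\log_2N+1=O(\log n)$ base forecasters at a time. Its other work, including restarts, takes $O(\log n)$ steps per round. The total is $O(n\log n)$.

For the policy \eqref{eq:robust}, prefix sums along the residue classes modulo five give each $\bar y_{i,\ell}$ in $O(1)$ steps. A round requires $O(\log n)$ projections for each of $J+1$ penalties, and one rank-one update of $A_t^{-1}$. This is $O(\log^2n)$ steps per round. \qed

\section{Lower bound proof}\label{app:lower}

We prove Proposition~\ref{prop:lower}. Suppose that a level $\vartheta$ has the law of $a\xi$, with $a>0$, and is observed $k\ge0$ times in either of the two noise laws. Every estimate $x$ satisfies the van Trees inequality \citep{gl95}
\begin{equation}\label{eq:vt}
\E(x-\vartheta)^2\ge\frac1{49(a^{-2}+k\sigma^{-2})}.
\end{equation}
To verify it, let $S$ be the derivative in $\vartheta$ of the log joint density of $\vartheta$ and the observations. This density is continuously differentiable and compactly supported in $\vartheta$. If the left side of \eqref{eq:vt} is finite, integration by parts gives $\E[(x-\vartheta)S]=1$. The variable $S$ is a sum of independent centered scores, so $\E S^2\le49(a^{-2}+k\sigma^{-2})$ by \eqref{eq:score}. Cauchy--Schwarz gives \eqref{eq:vt}.

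We use four priors on $\theta$.
\begin{enumerate}
\item For $C_n>0$, let $\ell=\lceil(2n\sigma/C_n)^{2/3}\rceil$. Make $\theta$ constant on consecutive blocks of length $\ell$, the last possibly shorter, with independent levels distributed as $\sigma\xi/\sqrt\ell$. Then $\|\theta\|_\infty\le\sigma$ and $\|D\theta\|_1\le2n\sigma\ell^{-3/2}\le C_n$. Earlier blocks are independent of the current one, so by \eqref{eq:vt} every round costs at least $\sigma^2/(98\ell)$. The total is $\gtrsim\min\{n\sigma^2,\ n^{1/3}C_n^{2/3}\sigma^{4/3}\}$.
\item Make $\theta$ constant, with its level distributed as $\sigma\xi$. By \eqref{eq:vt}, round $t$ costs at least $\sigma^2/(49t)$. The total is $\gtrsim\sigma^2\log(en)$.
\item Make $\theta$ constant and equal to $\pm U$, with a uniform sign. The first round costs at least $U^2$.
\item Let $\theta_1=0$ and $\theta_2=\dots=\theta_n=\pm C_n$, with a uniform sign. The second round costs at least $C_n^2$.
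\end{enumerate}
All four priors are supported on the class in part (a), so the worst-case risk is at least the average of the four bounds. If $C_n\le n\sigma$, the minimum in the first bound is its second entry. If $C_n>n\sigma$, then $C_n^2\ge n^{1/3}C_n^{2/3}\sigma^{4/3}$. This proves (a).

For (b), use the first two priors with $\sigma=B/2$ and noise distributed as $\sigma\xi$. Then $|y_t|\le B$, and $\E\,\Reg_n(\theta)=\E\sum_t(x_t-\theta_t)^2$. Since $C_n\le nB$, the first bound is $\gtrsim n^{1/3}C_n^{2/3}B^{4/3}$. Under the prior with the larger bound, some realization of $(y,\theta)$ has the required regret. \qed

\end{document}
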